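\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{cite}
\usepackage{indentfirst}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dist}{\operatorname{dist}}
\begin{document}
\title{What DeepWalk Loses by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
DeepWalk\cite{deepwalk} records which nodes of a random walk fall in a common window of size $t$, but not how many steps separate them. Yang and Liu\cite{yangliu} showed that, as a result, it factorizes the logarithm of the \emph{average} $(A+\dots+A^t)/t$ of the powers of the transition matrix. GraRep\cite{grarep} and Walklets\cite{walklets} keep the powers apart. We ask how much log-likelihood per pair the averaging can cost. On directed graphs with $n$ nodes it can cost $\log n$. We prove that on undirected graphs the worst case is
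$$\min\Big\{\log t,\ \tfrac12\log\big(t\,(n^{1/t}-1)\big)\Big\}+O(\log\log\log n),$$
uniformly in $t$. Up to an additive constant, its maximum over $t$ is $\log\log n-\log\log\log n$, and it drops to $\frac12\log\log n$ for every $t\ge\log n$. The proof rests on a sharp inequality for reversible walks that needs no laziness: the laws at times $m$ and $m+2$ are, on average over the start, within $O\big(\sqrt{(n^{1/m}-1)/m}\big)$ in total variation. Section 3 compares it with earlier bounds and deduces a lower bound on the cutoff window of every reversible chain.
\end{abstract}

\section{Notation}
The network $G=(V,E)$ is connected and undirected, and has at most $n$ nodes. Positive edge weights and loops are allowed. Its transition matrix $A$ and stationary distribution $\pi$ satisfy $\pi_xA_{xy}=\pi_yA_{yx}$. The random walk is $X_0,X_1,\dots$, and $\F_k$ is its history up to time $k$. The law of $X_r$ given $X_0=x$ is the row vector $e_xA^r$.

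Logarithms are natural, $h$ is Shannon entropy, $\phi(z)=z\log z$ and $z_+=\max\{z,0\}$. The letters $C$ and $c$ stand for positive absolute constants that may change from line to line. Since $n$ is only an upper bound on $|V|$, we assume that it exceeds a large absolute constant, and we put $N=\log n$.

The two quantities that we study are
\begin{align*}
J(G,t)&=\sum_{x}\pi_x\Big[h\Big(\frac1t\sum_{r=1}^te_xA^r\Big)-\frac1t\sum_{r=1}^th(e_xA^r)\Big],\\
\delta(G,m)&=\sum_x\pi_x\,\|e_xA^{m+2}-e_xA^m\|_1 .
\end{align*}
Let $J^*(n,t)$ and $\delta^*(n,m)$ be their suprema over all $G$ with at most $n$ nodes. We will express both through
$$w(n,t)=\max\Big\{1,\sqrt{\frac{t}{n^{1/t}-1}}\Big\},\qquad \Psi(n,t)=\log\frac{t}{w(n,t)} .$$
Here $\Psi$ is the minimum displayed in the abstract.

In the proofs, $p_k(x)=\PP(X_k=x)/\pi_x$ is the density of $X_k$, and $\|g\|=\sum_x\pi_x|g(x)|$. By reversibility $p_{k+1}=Ap_k$. Also $\|Ag\|\le\|g\|$ for every $g$.

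\section{Proof}
We first identify $J$ as the cost of averaging. Next we bound $\delta$ from above (Theorem~\ref{thm:tv}) and use the same estimates to bound $J$ (Theorem~\ref{thm:upper}). Ramanujan graphs then give the matching lower bounds, and Theorem~\ref{thm:main} collects the result.

\subsection{Softmax and Negative Sampling}
Take $X_0\sim\pi$ and an independent offset $T$, uniform on $\{1,\dots,t\}$. A node-context pair drawn by the ideal sampler of \cite{yangliu} has the law of $(X_0,X_T)$. As in \cite{levy,yangliu,netmf}, we let the dimension be large enough for the inner products to be chosen freely.

The supremum of the softmax objective per pair is then $-h(X_T\mid X_0)$. It corresponds to the matrix $M=\log\big((A+\dots+A^t)/t\big)$, where the logarithm is entrywise and entries $-\infty$ are understood as limits. Now give each offset its own context vectors, as in \cite{ling,grarep,walklets}. The targets become $\log A,\dots,\log A^t$, and the supremum becomes $-h(X_T\mid X_0,T)$. The difference is
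\begin{equation}\label{eq:J}
h(X_T\mid X_0)-h(X_T\mid X_0,T)=J(G,t)=\log t-h(T\mid X_0,X_T).
\end{equation}
So the cost of averaging is the information that the two ends of a walk carry about its length. In particular $J(G,t)\le\log t$.

With $\kappa$ negative samples drawn from $\pi$, the optimal objective for a pair distribution $\mu$ with marginals $\pi$ is, by the solution in \cite{levy},
$$\sum_{x,y}\big[\phi(\mu_{xy})+\phi(\kappa\pi_x\pi_y)-\phi(\mu_{xy}+\kappa\pi_x\pi_y)\big].$$
Separating the offsets raises the first term by $J(G,t)$. It cannot raise the last term, which is concave in $\mu$. Hence every upper bound on $J$ applies to Negative Sampling as well.

\subsection{Two Extra Steps}
On a tree, the distance from the start is an imperfect clock because the walk sometimes backtracks. On a general graph true backtracks may be very rare, so we count a substitute. We give each stretch $X_k,X_{k+1},X_{k+2}$ a Metropolis weight that makes its two ends exchangeable, and we add up these weights until they reach a threshold. Exchangeable pairs were used to prove smoothness of distributions by R\"ollin and Ross\cite{rollin}. Martingale weights combined with stopping come from the derivative formulas for heat semigroups, see Thalmaier\cite{thalmaier}.

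Fix any initial density $p_0$, an integer $m\ge1$ and a real number $K\ge1$.

\begin{algorithm}[ht]
\caption{Counting exchangeable steps}
\begin{algorithmic}
\STATE $S_0=0$, $I_0=1$, $u_0=p_0$
\FOR{$k=0,\dots,m-1$}
  \STATE $\alpha_k=\min\{1,\,u_k(X_{k+2})/u_k(X_k)\}$, or $\alpha_k=1$ if $u_k(X_k)=0$
  \STATE $a_k=\E[\alpha_k\mid\F_{k+1}]$
  \STATE $S_{k+1}=S_k+I_ka_k$
  \STATE $I_{k+1}=1$ if $S_{k+1}<K$, and $I_{k+1}=0$ otherwise
  \STATE $u_{k+1}(x)=\PP(I_{k+1}=1,\,X_{k+1}=x)/\pi_x$ for all $x$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The functions $u_k$ are deterministic, $S_k$ and $I_k$ are $\F_k$-measurable, and $a_k$ depends only on $(X_k,X_{k+1})$. We have $I_{k+1}\le I_k$, $u_{k+1}\le Au_k$, $u_k\le p_k$ and $S_m\le K+1$. Put
$$s(x)=\frac{\E[S_m;\,X_m=x]}{\pi_x},\qquad \Sigma=\log\frac{p_0(X_0)}{p_m(X_m)} .$$
We show that $s$ is nearly invariant under $A^2$, and then that $s$ is close to $Kp_m$ unless $\Sigma$ is often large.

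\medskip
\noindent\textbf{Step 1: $s$ is nearly invariant.} For $k<m$, reversibility gives
$$\E[I_k\alpha_k;\,X_k=x,X_{k+1}=y,X_{k+2}=z]=\pi_yA_{yx}A_{yz}\min\{u_k(x),u_k(z)\},$$
which is symmetric in $x$ and $z$. Let $F:V\to[-1,1]$, $g=A^{m-k}F$ and $\bar a_k=\E[\alpha_k\mid\F_k]$. Then
$$\E[I_k\alpha_kF(X_{m+2})]=\E[I_k\alpha_kg(X_{k+2})]=\E[I_k\alpha_kg(X_k)]=\E[I_k\bar a_kF(X_m)].$$
Summing over $k<m$ and using $S_m=\sum_kI_ka_k$, we get
\begin{align*}
\sum_x\pi_x(s-A^2s)(x)F(x)&=\E\big[S_m\big(F(X_m)-F(X_{m+2})\big)\big]\\
&=\sum_{k}\E[I_k(\alpha_k-a_k)F(X_{m+2})]+\sum_{k}\E[I_k(a_k-\bar a_k)F(X_m)].
\end{align*}
In each term, the factor multiplying $I_k$ depends only on $X_k,X_{k+1},\dots$. By the Markov property we may replace $I_k$ with $\theta_k=\E[I_k\mid X_k]=u_k(X_k)/p_k(X_k)$. Both $\theta_k(\alpha_k-a_k)$ and $\theta_k(a_k-\bar a_k)$ are sequences of martingale differences. For each $k$ their second moments add up to $\E[\theta_k^2(\alpha_k-\bar a_k)^2]$, which is at most $\E[\theta_k^2(\alpha_k-\xi)^2]$ for any constant $\xi$. The Cauchy--Schwarz inequality now yields
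$$\|A^2s-s\|\le\sqrt{2B_\xi},\qquad B_\xi=\sum_{k<m}\E[\theta_k^2(\alpha_k-\xi)^2].$$

First take $\xi=0$. Since $B_0\le\sum_k\E[\theta_k\alpha_k]=\E S_m\le2K$,
\begin{equation}\label{eq:s0}
\|A^2s-s\|\le2\sqrt K .
\end{equation}

Next take $\xi=1$ and suppose that $p_0\ge\frac12$ everywhere. Then $\tilde u_k=1+u_k$ is at most $3p_k$, so
\begin{align*}
B_1&=\sum_{k<m}\sum_{x,y,z}\pi_yA_{yx}A_{yz}\frac{(u_k(x)-u_k(z))_+^2}{p_k(x)}\\
&\le12\sum_{k<m}\sum_{x,y,z}\pi_yA_{yx}A_{yz}\Big(\sqrt{\tilde u_k(x)}-\sqrt{\tilde u_k(z)}\Big)_+^2 .
\end{align*}
For independent copies $Z,Z'$ of a positive variable,
$$\E\big(\sqrt Z-\sqrt{Z'}\big)_+^2=\operatorname{Var}\sqrt Z\le\E\phi(Z)-\phi(\E Z).$$
Indeed, after scaling to $\E Z=1$ we have $\E[Z\log Z]\ge2(1-\E\sqrt Z)\ge1-(\E\sqrt Z)^2$. Therefore
$$B_1\le12\sum_{k<m}\sum_y\pi_y\big[\phi(\tilde u_k(y))-\phi(A\tilde u_k(y))\big].$$
Now $1\le\tilde u_{k+1}\le A\tilde u_k$, and $\phi$ is nonnegative and increasing on $[1,\infty)$. Telescoping gives $B_1\le12\sum_y\pi_y\phi(\tilde u_0(y))\le24\log(1+\max p_0)$. Hence
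\begin{equation}\label{eq:s1}
\|A^2s-s\|\le7\sqrt{\log(1+\max p_0)}\qquad\text{if }p_0\ge\tfrac12 .
\end{equation}

\medskip
\noindent\textbf{Step 2: the count reaches $K$.} Let $\sigma\ge0$ and suppose that $K=me^{-\sigma-7}\ge1$. Let $\Omega$ be the event $S_m<K$. We claim that
\begin{equation}\label{eq:fill}
\PP(\Omega)\le\PP(\Sigma>m\sigma)+2/m .
\end{equation}
When $u_k(x)A_{xy}>0$, define the positive number
$$U_k(x,y)=\frac{\sum_zA_{yz}\min\{u_k(x),u_k(z)\}}{Au_k(y)},$$
and otherwise set $U_k(x,y)=1$. Put $U=\prod_{k<m}U_k(X_k,X_{k+1})$. On $\Omega$ every $I_k$ equals $1$, so almost surely every $u_k(X_k)$ is positive, and
$$a_k=U_k(X_k,X_{k+1})\frac{Au_k(X_{k+1})}{u_k(X_k)}\ge U_k(X_k,X_{k+1})\frac{u_{k+1}(X_{k+1})}{u_k(X_k)} .$$
The inequality of arithmetic and geometric means gives, on $\Omega$,
\begin{equation}\label{eq:amgm}
S_m\ge m\Big(U\cdot\frac{u_m(X_m)}{p_m(X_m)}\cdot e^{-\Sigma}\Big)^{1/m}.
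\end{equation}
Let $\rho_k=u_k/Au_{k-1}\in[0,1]$, with $0/0=0$, and let $R=\prod_{k=1}^m\rho_k(X_k)$. We discard three events.

(i) On $\Omega$ the density of $X_m$ is $u_m$. So $\PP\big(\Omega,\ u_m(X_m)<e^{-m}p_m(X_m)\big)\le e^{-m}$.

(ii) Since $\log z\le z-1$,
$$\E[\log(1/R);\,\Omega]\le\sum_{k=1}^m\sum_{y:\,u_k(y)>0}\pi_yu_k(y)\log\frac{Au_{k-1}(y)}{u_k(y)}\le\sum_{k=1}^m\big(\|u_{k-1}\|-\|u_k\|\big)\le1 .$$
So $\PP(\Omega,\ R<e^{-m})\le1/m$.

(iii) Fix $y$ with $Au_k(y)>0$, and consider the distribution $\nu(x)=A_{yx}u_k(x)/Au_k(y)$. We have $U_k(x,y)\ge\nu\{z:u_k(z)\le u_k(x)\}$, and thus $\nu\{x:U_k(x,y)\le\varepsilon\}\le\varepsilon$ for all $\varepsilon>0$. It follows that $\sum_x\nu(x)U_k(x,y)^{-1/2}\le2$, that is,
$$\rho_{k+1}(y)\sum_xA_{yx}u_k(x)U_k(x,y)^{-1/2}\le2u_{k+1}(y).$$
This also holds when $Au_k(y)=0$. By induction on $k$,
$$\E\Big[\prod_{i<k}\rho_{i+1}(X_{i+1})U_i(X_i,X_{i+1})^{-1/2};\,X_k=y\Big]\le2^k\pi_yu_k(y).$$
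Hence $\E[RU^{-1/2}]\le2^m$, and $\PP(R\ge e^{-m},\ U<e^{-6m})\le(2/e^2)^m\le e^{-m}$.

If $\Omega$ holds, $\Sigma\le m\sigma$, and none of these three events occurs, then \eqref{eq:amgm} gives $S_m\ge me^{-7-\sigma}=K$, a contradiction. As $1/m+2e^{-m}\le2/m$, this proves \eqref{eq:fill}.

\medskip
\noindent\textbf{Step 3: comparing two times.} We have $\|s-Kp_m\|\le\E|S_m-K|\le1+K\PP(\Omega)$. For an integer $j\ge1$ we also have $\|A^{2j}s-s\|\le j\|A^2s-s\|$. With \eqref{eq:fill} and $4/m\le1/K$, this gives
\begin{equation}\label{eq:combine}
\|p_{m+2j}-p_m\|\le\frac{j\|A^2s-s\|+3}{K}+2\PP(\Sigma>m\sigma).
\end{equation}
Inserting \eqref{eq:s0}, we obtain for every initial density, all $m,j\ge1$ and all $\sigma\ge0$,
\begin{equation}\label{eq:local}
\|p_{m+2j}-p_m\|\le Cj\sqrt{e^\sigma/m}+2\PP(\Sigma>m\sigma).
\end{equation}
The case $me^{-\sigma-7}<1$, excluded above, is trivial because the left side is at most $2$.

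Finally fix a node $x$, and start from the law $(e_x+\pi)/2$. Then $\frac12\le p_k\le1/\pi_x$ for all $k$, and $\|p_{m+2}-p_m\|=\frac12\|e_xA^{m+2}-e_xA^m\|_1$. Take $\sigma=\log(2/\pi_x)/m$, so that $\Sigma\le m\sigma$ always. If $\sigma\ge1$, use \eqref{eq:local} and $e^\sigma\le2(e^\sigma-1)$. If $\sigma<1$, then \eqref{eq:s1} and \eqref{eq:combine} give the bound
$$C\sqrt{\log(2/\pi_x)}\big/m=C\sqrt{\sigma/m}\le C\sqrt{(e^\sigma-1)/m},$$
which is again trivial when $K<1$. To average over $x$, apply Jensen's inequality, using $\sum_x\pi_x(2/\pi_x)\le2n$ and $(2n)^{1/m}-1\le3(n^{1/m}-1)$. We have proved the following.

\begin{theorem}\label{thm:tv}
For every $G$, every node $x$ and every $m\ge1$,
$$\|e_xA^{m+2}-e_xA^m\|_1\le C\sqrt{\frac{(2/\pi_x)^{1/m}-1}{m}},\qquad\delta(G,m)\le C\sqrt{\frac{n^{1/m}-1}{m}} .$$
\end{theorem}

\subsection{Upper Bound}
Start the walk at a fixed node $x$. Put $L=8+\log(1/\pi_x)$, and let $J_x$ be the bracket in the definition of $J(G,t)$. It is the average relative entropy of $e_xA,\dots,e_xA^t$ from their mean, and replacing the mean by another distribution can only increase it. We use the mean of the first $3t$ laws and get
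\begin{equation}\label{eq:Jx}
J_x\le\log(3t)-\frac1t\sum_{r=1}^t\E\log\Lambda_r,\qquad\Lambda_r=\frac{\sum_{k=1}^{3t}p_k(X_r)}{p_r(X_r)}\ge1 .
\end{equation}
Below we will also use $\frac1t\sum_{r\le t}\log r\ge\log t-1$.

Let $r\le t$ and $0<W\le t$, and suppose that $\|p_{r+2j}-p_r\|\le Cj/W+2\varepsilon$ for all $j\ge1$. Then
\begin{equation}\label{eq:tail}
\PP(\Lambda_r<\lambda)\le C\sqrt{\lambda/W}+\varepsilon\qquad\text{for all }\lambda>0 .
\end{equation}
To see this we may assume $1<\lambda<W$. Let $j_0=\lceil\sqrt{\lambda W}\rceil\le t$, and let $B$ be the set of $y$ with $\sum_{k=1}^{3t}p_k(y)<\lambda p_r(y)$. Since $\sum_{k=1}^{3t}\PP(X_k\in B)\le\lambda$, some $1\le j\le j_0$ has $\PP(X_{r+2j}\in B)\le\lambda/j_0$. Therefore $\PP(X_r\in B)\le\lambda/j_0+Cj_0/W+\varepsilon$, which gives \eqref{eq:tail}.

\medskip
\noindent\textbf{A bound for all windows.} By Theorem~\ref{thm:tv} and $e^z-1\le ze^z$, we can take $W=re^{-L/(2r)}/\sqrt L$ and $\varepsilon=0$. Integrating \eqref{eq:tail} over $\log\lambda$ gives
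\begin{equation}\label{eq:global}
\E\log\Lambda_r\ge\log\frac{r}{\sqrt L}-\frac{L}{2r}-C .
\end{equation}
This implies $\E\log\Lambda_r\ge\log(r\log L/L)-C$ for every $r\le t$. Indeed, for $r\ge2L/\log L$ the right side of \eqref{eq:global} is at least $\log(r/L^{3/4})-C$, and for smaller $r$ it suffices that $\Lambda_r\ge1$. From \eqref{eq:Jx},
\begin{equation}\label{eq:peak}
J_x\le\log L-\log\log L+C .
\end{equation}

\medskip
\noindent\textbf{Dependence on the window.} Estimate \eqref{eq:global} lets every offset $r$ spend the whole entropy $L$. We do better by charging $r$ only for the entropy spent shortly before time $r$. Put $\eta=1/(2+L/t)$. For $\eta^{-2}\le r\le t$ let
$$m_r=\lceil\eta r\rceil,\qquad\Sigma_r=\log\frac{p_{r-m_r}(X_{r-m_r})}{p_r(X_r)},\qquad\sigma_r=\frac{\E(\Sigma_r)_+}{m_r},$$
and for $r<\eta^{-2}$ let $\sigma_r=0$. Define the increasing concave function $\zeta(\sigma)=\sigma/2+4\log(1+\sigma)$.

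For $r\ge\eta^{-2}$, apply \eqref{eq:local} to the walk started at time $r-m_r$. Then \eqref{eq:tail}, with $W=\sqrt{m_re^{-\sigma}}$ and $\lambda=W(1+\sigma)^{-4}$, reads
$$\PP\Big(\log\frac{\sqrt{m_r}}{\Lambda_r}>\zeta(\sigma)\Big)\le\frac{C}{(1+\sigma)^2}+\PP(\Sigma_r>m_r\sigma).$$
Integrate against $\zeta'(\sigma)\,d\sigma$ over $\sigma\ge0$ and use Jensen's inequality. The result is $\E\log(\sqrt{m_r}/\Lambda_r)\le C+\zeta(\sigma_r)$, and so
$$\E\log\Lambda_r\ge\log(\eta\sqrt r)-\zeta(\sigma_r)-C .$$
This also holds for $r<\eta^{-2}$, because $\Lambda_r\ge1$. We use it for $r\le L$, where $\sqrt r\ge r/\sqrt L$, and we use \eqref{eq:global} for $r>L$. Thus for every $r\le t$,
\begin{equation}\label{eq:all}
\E\log\Lambda_r\ge\log\frac{\eta r}{\sqrt L}-\zeta(\sigma_r)-C .
\end{equation}

It remains to bound the mean of the $\sigma_r$. The relative entropy $\beta_k=\E\log p_k(X_k)$ is nonincreasing in $k$ and lies in $[0,L]$. Moreover
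$$\E(-\Sigma_r)_+\le\E e^{-\Sigma_r}\le\sum_{y,z}\pi_y(A^{m_r})_{yz}\,p_r(z)=1,$$
so $\E(\Sigma_r)_+\le\beta_{r-m_r}-\beta_r+1$. In $\sum_r(\beta_{r-m_r}-\beta_r)/m_r$, the decrement $\beta_{k-1}-\beta_k$ has coefficient $\sum1/m_r$, taken over those $r\in[\eta^{-2},t]$ with $r-m_r<k\le r$. Let $r_1$ be the largest of them. They all lie in $(r_1-m_{r_1},r_1]$. Hence there are at most $m_{r_1}\le\eta(1+\eta)r_1$ of them, and each has $m_r\ge\eta(1-\eta)r_1$. The coefficient is therefore at most $(1+\eta)/(1-\eta)\le1+4\eta$, and
$$\frac1t\sum_{r=1}^t\sigma_r\le(1+4\eta)\frac Lt+1\le\frac Lt+5 .$$
Substituting \eqref{eq:all} in \eqref{eq:Jx} and using the concavity of $\zeta$,
\begin{equation}\label{eq:profile}
J_x\le\frac12\log L+\frac{L}{2t}+5\log\Big(2+\frac Lt\Big)+C .
\end{equation}

The right sides of \eqref{eq:peak} and \eqref{eq:profile} are increasing and concave for $L\ge8$, and the $\pi$-average of $L$ is $8+h(\pi)\le8+N$. So both bounds hold for $J(G,t)$ with $N$ in place of $L$. Finally, $e^z-1\ge ze^z/(1+z)$ at $z=N/t$ gives
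$$\frac12\log N+\frac N{2t}\le\frac12\log\big(t(n^{1/t}-1)\big)+\frac12\log\Big(1+\frac Nt\Big).$$
Together with $J\le\log t$, this proves the following.

\begin{theorem}\label{thm:upper}
For every $G$ and every $t\ge1$,
$$J(G,t)\le\log N-\log\log N+C,\qquad J(G,t)\le\Psi(n,t)+6\log(2+N/t)+C .$$
\end{theorem}

\subsection{Lower Bound}
We look for graphs on which the distance between the two ends of a walk is a good clock. Marcus, Spielman and Srivastava\cite{mss} proved that every regular bipartite Ramanujan graph has a Ramanujan $2$-lift. Starting from $K_{b+1,b+1}$, this gives for all $b\ge2$ and $k\ge1$ a simple connected $(b+1)$-regular bipartite graph $\Gamma$ on $n'=2^k(b+1)$ nodes. Its adjacency eigenvalues, apart from the simple eigenvalues $\pm(b+1)$, lie in $[-2\sqrt b,2\sqrt b]$. Our estimate of distances in $\Gamma$ follows the method of Lubetzky and Peres\cite{lp}.

Let the walk on $\Gamma$ move to a uniform neighbor with probability $\gamma\in(0,1]$ and stay otherwise. Assume $b^{\gamma t}\le n'$, let $r\le t$, and put
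$$v=\gamma\,\frac{b-1}{b+1}\ge\frac\gamma3,\qquad w_0=2+2\sqrt{\gamma t(1-\gamma+1/b)} .$$
Lift the walk to the covering tree, rooted above $X_0$, and let $Y_r$ be its depth. We can generate $Y_r$ from independent steps equal to $1,-1,0$ with probabilities $\gamma b/(b+1)$, $\gamma/(b+1)$, $1-\gamma$, where a step $-1$ at the root is changed to $+1$. The steps have mean $v$ and variance $\gamma-v^2\le\gamma(1-\gamma+4/b)$. The expected number of moves from the root is at most $b/(b-1)$, so the expected number of changed steps is at most $1$. Hence $\E|Y_r-vr|\le w_0$.

Given $Y_r=\ell$, the node $X_r$ is the end of a uniform non-backtracking path of length $\ell$. Its law $\nu_\ell$ is a row of the polynomial $P_\ell$ of the adjacency matrix, where $P_0=1$, $P_1(z)=z/(b+1)$ and $bP_{\ell+1}(z)=zP_\ell(z)-P_{\ell-1}(z)$. Solving the recurrence gives $|P_\ell(\pm(b+1))|=1$ and
$$P_\ell(2\sqrt b\cos\psi)=b^{-\ell/2}\,\frac{b\sin((\ell+1)\psi)-\sin((\ell-1)\psi)}{(b+1)\sin\psi}.$$
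With $\ell'=\min\{\ell,\gamma t\}$ it follows that
$$\|\nu_\ell\|_2^2\le2/n'+(\ell+1)^2b^{-\ell}\le3(\ell+1)^2b^{-\ell'} .$$
A ball of radius $z$ has at most $3b^z$ nodes. By the Cauchy--Schwarz inequality,
$$\PP\big(\dist(X_0,X_r)\le\ell'-z\mid Y_r=\ell\big)\le3(\ell+1)b^{-z/2}.$$
Since $\dist(X_0,X_r)\le Y_r$, integrating over $z$ and averaging over $\ell$ gives
$$\E|Y_r-\dist(X_0,X_r)|\le\E(Y_r-\gamma t)_++2\log_b(1+\E Y_r)+C\le Cw_0 .$$
The last step uses $vr\le\gamma t$ and $\log_b(1+z)\le C(1+\sqrt{z/b})$. So the estimator $\hat r=\dist(X_0,X_r)/v$ satisfies $\E|\hat r-r|\le Cw_0/\gamma$.

We now choose the parameters so that, on a graph with at most $n$ nodes and from every start,
\begin{equation}\label{eq:clock}
\E|\hat r(X_0,X_r)-r|\le C_0\,w(n,t)\qquad\text{for all }r\le t,
\end{equation}
where $C_0$ is an absolute constant. For $t\le3$, a triangle with $\hat r=0$ will do. Let $t\ge4$.

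If $n^{1/t}\ge4$, take $\gamma=1$, $b=\lfloor\frac12\min\{t,n^{1/t}\}\rfloor\ge2$ and $n'\in(n/2,n]$. Then $b^t\le n'$, and $w_0\le4\sqrt{t/b}\le Cw(n,t)$.

If $n^{1/t}<4$, then $t>N/2$ and $n^{1/t}-1\le3N/t$. Take $b=2$, $n'\in(\sqrt n/2,\sqrt n]$, $q=\lceil6t/N\rceil$ and $\gamma=3/(q+2)$. Then $N/4\le\gamma t\le N/2$, so $2^{\gamma t}\le n'$ and $w_0/\gamma\le Ct/\sqrt N\le Cw(n,t)$. This walk is realized by adding a loop of weight $q-1$ at each node of $\Gamma$. If $t\le2\sqrt n$, it is also the first coordinate of the walk on the Cartesian product of $\Gamma$ with the complete graph on $q$ nodes, which is a simple regular graph with at most $n$ nodes.

An integer variable with mean absolute value at most $z\ge1$ has entropy at most $\log z+C$. Applying this to $T-\lfloor\hat r(X_0,X_T)\rfloor$, we get from \eqref{eq:J} and \eqref{eq:clock} that
$$J(G,t)\ge\log t-\log w(n,t)-C=\Psi(n,t)-C .$$

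The same graphs bound $\delta^*$. Given $m$, put $j=\lceil12C_0w(n,m)\rceil$ and $t=m+2j$. Suppose that $m$, like $n$, exceeds a large absolute constant. Then $t\le2m$, because $w(n,m)\le\max\{1,m/\sqrt N\}$. Moreover $w(n,t)\le3w(n,m)$, as we check in three ranges. For $N/m\le1$ this follows from $z\le e^z-1\le2z$ on $[0,1]$. For $N/m\ge4\log m$ we have $w(n,t)=1$. In between, $j=O(\sqrt m)$, so both $t/m-1$ and $N/m-N/t$ tend to $0$ as $m$ grows.

By \eqref{eq:clock} and Markov's inequality, the event $\hat r\le m+j$ has probability at least $\frac34$ at time $m$ and at most $\frac14$ at time $m+2j$. Hence $j\,\delta(G,m)\ge1$. For bounded $m$, a triangle has $\delta(G,m)\ge c$.

Observe that $\Psi(n,t)=\log t$ for $t\le N/\log N$, and $\Psi(n,t)=\frac12\log N+O(1)$ for $t\ge N$. Combining the lower bounds with $J\le\log t$, $\delta\le2$ and Theorems~\ref{thm:tv} and~\ref{thm:upper}, we arrive at the result.

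\begin{theorem}\label{thm:main}
With absolute implied constants,
$$J^*(n,t)=\begin{cases}
\log t+O(1),&t\le\log n/\log\log n,\\[2pt]
\Psi(n,t)+O\big(\log(2+\frac{\log n}{t})\big),&\log n/\log\log n\le t\le\log n,\\[2pt]
\frac12\log\log n+O(1),&t\ge\log n,
\end{cases}$$
and
$$\sup_tJ^*(n,t)=\log\log n-\log\log\log n+O(1).$$
Moreover $c/w(n,m)\le\delta^*(n,m)\le C/w(n,m)$ for all $m\ge1$. For $t,m\le\sqrt n$, the lower bounds are attained by simple unweighted regular graphs.
\end{theorem}

\section{Discussion}
The formula for $M$ in \cite{yangliu} is the same for directed and undirected graphs, but the cost of its average is not. On a directed cycle with $n\ge t$ nodes the two ends of a walk determine its length, so $J=\log t$, which reaches $\log n$. Separating the offsets can then divide the perplexity by $n$. On an undirected graph the largest possible factor has order $\log n/\log\log n$, and order $\sqrt{\log n}$ once $t\ge\log n$. In particular the worst case is not monotone in the window size.

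Theorem~\ref{thm:tv} also limits the number of scales that are worth keeping apart. For $r\ge\log n$ it gives $\delta(G,r)\le C\sqrt{\log n}/r$. Two such offsets with the same parity and ratio at most $1+\varepsilon/\sqrt{\log n}$ therefore have rows within $C\varepsilon$ on average. For $0<\varepsilon<1$, some $O(\varepsilon^{-1}\sqrt{\log n})$ of the matrices $A^r,\dots,A^{2r}$ approximate all of them to within $\varepsilon$, however large $r$ is.

Several earlier results are close to Theorem~\ref{thm:tv}. The entropy inequality of Benjamini, Duminil-Copin, Kozma and Yadin\cite{bdky} gives $\delta(G,m)=O(\sqrt{\log n/m})$. Stein\cite{stein} obtained decay of order $1/m$ in each $L^p$ with $1<p<\infty$, with a constant that blows up as $p\to1$. In continuous time, the order $\sqrt{\log n}/m$ follows from the sector of analyticity of Liskevich and Perelmuter\cite{lisk}. The thermodynamic uncertainty relation of Liu, Gong and Ueda\cite{lgu} expresses the same trade-off between precision and entropy. Its discrete-time version divides by $\min_xA_{xx}$, so it is void on the loopless graphs used by DeepWalk. Proesmans and Van den Broeck\cite{pvdb} found a factor of the form $e^\sigma-1$ in discrete time, for the long-time fluctuations of stationary currents. Their proof adds a symmetric flux, which is akin to our weights $\alpha_k$. Theorem~\ref{thm:tv} holds at finite times, from any node and without holding probabilities, and its bound on $\delta$ is sharp wherever it is nontrivial.

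It has a consequence for mixing times. Let $d(m)=\max_x\frac12\|e_xA^m-\pi\|_1$, and suppose that $d(m)\ge\frac34$ and $d(m')\le\frac14$. Summing Theorem~\ref{thm:tv} over $\lceil(m'-m)/2\rceil$ double steps gives
$$m'-m\ge c\sqrt{\frac{m}{(2/\pi_{\min})^{1/m}-1}}$$
for every finite irreducible reversible chain, where $\pi_{\min}=\min_x\pi_x$. On simple graphs with $n$ nodes and bounded degree, mixing takes at least order $\log n$ steps. So their cutoff window is always at least of the order of the mixing time divided by $\sqrt{\log n}$. This is the width that Lubetzky and Sly\cite{ls} found for random regular graphs.

Two limitations remain. First, $J$ compares optimal likelihoods at unrestricted dimension. It does not measure the accuracy of low-dimensional embeddings on a downstream task, and for a fixed window such as $t=10$ the worst case is just $\log t+O(1)$. Second, for $\log n/\log\log n<t<\log n$ our two bounds on $J^*$ may differ by $O(\log\log\log n)$, and we have not determined the term of that order.

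\begin{thebibliography}{99}
\bibitem{bdky} I.~Benjamini, H.~Duminil-Copin, G.~Kozma, and A.~Yadin. Disorder, entropy and harmonic functions. \emph{Ann. Probab.}, 43, 2015.
\bibitem{grarep} S.~Cao, W.~Lu, and Q.~Xu. GraRep: Learning graph representations with global structural information. In \emph{CIKM}, 2015.
\bibitem{levy} O.~Levy and Y.~Goldberg. Neural word embedding as implicit matrix factorization. In \emph{NIPS}, 2014.
\bibitem{ling} W.~Ling, C.~Dyer, A.~Black, and I.~Trancoso. Two/too simple adaptations of word2vec for syntax problems. In \emph{NAACL}, 2015.
\bibitem{lisk} V.~A. Liskevich and M.~A. Perelmuter. Analyticity of submarkovian semigroups. \emph{Proc. Amer. Math. Soc.}, 123, 1995.
\bibitem{lgu} K.~Liu, Z.~Gong, and M.~Ueda. Thermodynamic uncertainty relation for arbitrary initial states. \emph{Phys. Rev. Lett.}, 125, 2020. arXiv:1912.11797.
\bibitem{lp} E.~Lubetzky and Y.~Peres. Cutoff on all Ramanujan graphs. \emph{Geom. Funct. Anal.}, 26, 2016.
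\bibitem{ls} E.~Lubetzky and A.~Sly. Cutoff phenomena for random walks on random regular graphs. \emph{Duke Math. J.}, 153, 2010.
\bibitem{mss} A.~W. Marcus, D.~A. Spielman, and N.~Srivastava. Interlacing families I: Bipartite Ramanujan graphs of all degrees. \emph{Ann. of Math.}, 182, 2015.
\bibitem{deepwalk} B.~Perozzi, R.~Al-Rfou, and S.~Skiena. DeepWalk: Online learning of social representations. In \emph{KDD}, 2014.
\bibitem{walklets} B.~Perozzi, V.~Kulkarni, H.~Chen, and S.~Skiena. Don't walk, skip! Online learning of multi-scale network embeddings. In \emph{ASONAM}, 2017.
\bibitem{pvdb} K.~Proesmans and C.~Van den Broeck. Discrete-time thermodynamic uncertainty relation. \emph{Europhys. Lett.}, 119:20001, 2017. arXiv:1708.07032.
\bibitem{netmf} J.~Qiu, Y.~Dong, H.~Ma, J.~Li, K.~Wang, and J.~Tang. Network embedding as matrix factorization: Unifying DeepWalk, LINE, PTE, and node2vec. In \emph{WSDM}, 2018.
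\bibitem{rollin} A.~R\"ollin and N.~Ross. Local limit theorems via Landau--Kolmogorov inequalities. \emph{Bernoulli}, 21, 2015.
\bibitem{stein} E.~M. Stein. On the maximal ergodic theorem. \emph{Proc. Natl. Acad. Sci. USA}, 47, 1961.
\bibitem{thalmaier} A.~Thalmaier. On the differentiation of heat semigroups and Poisson integrals. \emph{Stochastics Stochastics Rep.}, 61, 1997.
\bibitem{yangliu} C.~Yang and Z.~Liu. Comprehend DeepWalk as matrix factorization. arXiv:1501.00358, 2015.
\end{thebibliography}

\end{document}
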